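# Explosion and Convergence Rates of Stochastic Gradient Descent with Arbitrary Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent on convex problems when a bounded deterministic sequence of learning rates is fixed before the smoothness constant $L$ is known. With polynomial decays, the iterates may grow by a factor exponential in a power of $L$ before they converge. We ask how small this explosion can be made over all sequences.

Suppose that the worst-case mean square error never exceeds $\exp(O(L^p))$. For smooth random losses, and already for least-squares regression, convergence is then impossible if $p<1$, and the best rate in function values is $n^{-(1-1/p)}$ if $1<p<2$. The damage is lasting: for every convergent sequence and every $p<1$, there are arbitrarily large $L$ for which the last iterate or the Polyak-Ruppert average needs $\exp(L^p)$ iterations to settle below a constant excess risk.

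For quadratic objectives with additive noise, the threshold drops to $p=1/2$. The optimal rate exponent for $1/2<p<2$ is then $(2-1/p)/3$, and it is approached by non-monotone sequences. For general convex objectives with additive noise, we show that polynomial decays can also be beaten, but we do not determine the optimal exponent.

## 1 Introduction

Learning rates are often chosen before much is known about the problem. Bach and Moulines [1] analyzed $\gamma_n=Cn^{-\alpha}$ for every value of $C$. They recommended $\alpha\in(1/2,1)$ with averaging, because the resulting rates do not depend on setting $C$ correctly. The constants do depend on it. Their bounds contain a factor exponential in $L^2C^2$, which they describe as potentially catastrophic, and their simulations show the corresponding explosion of the iterates.

Later work confirmed this behavior for polynomial decays [2, 3]. The closest result is that of Yang et al. [3], who show that an exponential dependence on $L$ is unavoidable for $\gamma_n=C/\sqrt n$ on smooth non-convex functions. The known remedies change the algorithm, through implicit, proximal, normalized or adaptive steps [2, 3, 4]. Recent work identifies optimal learning rates when the problem constants are given [5], and the best rates valid at all horizons [6].

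To our knowledge, it has not been asked whether a better *sequence* would remove the catastrophic factor. There is room for this, since a sequence need not be monotone and a long step may be repaired by short ones. The answer depends on the noise. We make the following contributions:

- For the general model of [1], we prove that no bounded sequence improves the exponents in the trade-off between explosion and rate that $Cn^{-\alpha}$ achieves. The same trade-off governs the number of iterations needed to recover. Noiseless least-squares problems in dimension two suffice (Section 3).
- For quadratic objectives with additive noise, we determine the optimal exponents, with and without strong convexity. They are strictly better than those of monotone sequences (Sections 4.1 and 4.2).
- We show that a strict improvement remains possible for all smooth convex objectives with additive noise (Section 4.2).

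For example, the rate $n^{-1/3}$ given by $\alpha=2/3$ comes with an explosion $\exp(O(L^{3/2}))$. The exponent $3/2$ cannot be reduced for least-squares regression. With additive noise it can be reduced to $1.33$, and to any number above $1$ if the objective is also quadratic.

**Notation.** We work in a Hilbert space and write $\log^+=\max(\log,0)$. The letters $K,c$ denote positive constants which may change from line to line. Unless stated otherwise, they do not depend on $n$, $L$ or the problem. Statements such as $O(L^p)$ refer to $L\to\infty$.

## 2 Problem set-up

We consider the recursion
$$\theta_n=\theta_{n-1}-\gamma_nf_n'(\theta_{n-1}),\qquad n\ge1,$$
where $(\gamma_n)$ is a **bounded deterministic sequence of nonnegative numbers, the same for all $L$**. We set
$$\bar\gamma=\max\{1,\sup_n\gamma_n\},\qquad \Gamma_n=\sum_{k\le n}\gamma_k,\qquad S=\sum_{k\ge1}\gamma_k^2 .$$
The assumptions are those of [1], with the initial distance and the noise level normalized.

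**(H1)** The functions $f_n$ are convex, differentiable and adapted to a filtration $(\mathcal F_n)$, with $\mathbb E(f_n'(\theta)|\mathcal F_{n-1})=f'(\theta)$. The function $f$ has a minimizer $\theta^*$, and $\mathbb E(\|f_n'(\theta^*)\|^2|\mathcal F_{n-1})\le1$. The point $\theta_0$ is deterministic, with $\|\theta_0-\theta^*\|\le1$.

**(H2)** Each $f_n'$ is almost surely $L$-Lipschitz.

**(H3)** The noise is additive: $f_n(\theta)=f(\theta)+\langle\varepsilon_n,\theta\rangle$.

**(H4)** The function $f$ is quadratic.

We write $\mathcal M(L)$, $\mathcal A(L)$ and $\mathcal Q(L)$ for the problems satisfying (H1–H2), (H1–H3) and (H1–H4) respectively. With $\delta_n=\mathbb E\|\theta_n-\theta^*\|^2$, the *explosion* on a class $\mathcal P$ is
$$B_{\mathcal P}(L)=\sup_{\mathcal P(L)}\ \sup_{n\ge0}\ \delta_n .$$

An *average* is a point $\hat\theta_n=\sum_{j=0}^nw_{n,j}\theta_j$ with deterministic nonnegative weights summing to one. A family of averages is *late* if, for all $n\ge2$, the indices $j\ge n/4$ carry weight at least $1/2$. The last iterate and the Polyak-Ruppert average $\bar\theta_n=\frac1n\sum_{j<n}\theta_j$ are late.

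For a late family, the *settling time* $T(L)$ is the least $m\ge1$ such that $\mathbb Ef(\hat\theta_n)-f(\theta^*)\le1$ for all $n\ge m$ and all problems in $\mathcal M(L)$. It is infinite if no such $m$ exists.

The following standard facts show that the convergence rate is measured by $\Gamma_n$.

**Proposition 1 (Rate and total step length)** *We have*
$$1+S\le B_{\mathcal Q}(L)\le B_{\mathcal A}(L)\le B_{\mathcal M}(L)\le(1+2S)\prod_{k\ge1}(1+2L^2\gamma_k^2).\tag{1}$$
*On any of the three classes $\mathcal P(L)$, the average $\tilde\theta_n=\Gamma_n^{-1}\sum_{k\le n}\gamma_k\theta_{k-1}$ satisfies*
$$\mathbb Ef(\tilde\theta_n)-f(\theta^*)\le\frac{1+2S(1+L^2B_{\mathcal P}(L))}{2\Gamma_n}.$$
*If $2L\Gamma_n\ge1$, there is a noiseless problem in $\mathcal Q(L)$ on which every average has excess risk at least $1/(16\Gamma_n)$.*

**Proof.** Expanding the square and using $\mathbb E\|f_n'(\theta_{n-1})\|^2\le2L^2\delta_{n-1}+2$ gives, as in [1],
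$$\delta_n\le(1+2L^2\gamma_n^2)\delta_{n-1}-2\gamma_n\mathbb E\langle f'(\theta_{n-1}),\theta_{n-1}-\theta^*\rangle+2\gamma_n^2.\tag{2}$$
The scalar product is at least $f(\theta_{n-1})-f(\theta^*)\ge0$. Dropping it gives the upper bound in (1). Keeping it, summing and using convexity gives the bound on $\tilde\theta_n$. The lower bound in (1) is obtained with $f=0$ and random signs as noise.

For the last claim, take $f(\theta)=\lambda\theta^2/2$ with $\lambda=1/(2\Gamma_n)$ and $\theta_0=1$. Then $\theta_j\ge1-\lambda\Gamma_n=1/2$ for all $j\le n$. ∎

If $\Gamma_\infty<\infty$, the same example with a small fixed $\lambda$ shows that the algorithm does not converge. We therefore call a sequence *convergent* only if $\Gamma_\infty=\infty$.

Our lower bounds count long steps. Let $N_n(x)=\#\{k\le n:\gamma_k\ge1/x\}$. Since $\gamma=\int_{1/\gamma}^\infty y^{-2}dy$, we have
$$\Gamma_n=\int_{1/\bar\gamma}^\infty\frac{N_n(y)}{y^2}dy,\qquad\sum_{k\le n,\ \gamma_k<1/x}\gamma_k\le\int_x^\infty\frac{N_n(y)}{y^2}dy.\tag{3}$$

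## 3 General noise

### 3.1 Polynomial decays

We first record what the usual sequences achieve. An exponent of order $(LC)^{1/\alpha}$ also appears in [3].

**Proposition 2 (Polynomial decays)** *Let $\gamma_n=Cn^{-\alpha}$ with $\alpha\in(1/2,1)$. Then $\log B_{\mathcal M}(L)=O(L^{1/\alpha})$. For the Polyak-Ruppert average, $\log T(L)=O(L^{1/\alpha})$.*

**Proof.** The logarithm of the product in (1) is at most
$$\int_0^\infty\log(1+2L^2C^2t^{-2\alpha})\,dt=K_\alpha(LC)^{1/\alpha}.$$
Write $B=B_{\mathcal M}(L)$. Dividing (2) by $\gamma_n$ and summing by parts gives
$$\mathbb Ef(\bar\theta_n)-f(\theta^*)\le\frac{B}{2n\gamma_n}+\frac{\Gamma_n}{n}(1+L^2B)\le K(1+L^2)B\,n^{\alpha-1}.$$
The bound on $T(L)$ follows. ∎

If $L$ is known and $C=1/L$, the same computation gives a settling time polynomial in $L$.

### 3.2 Arbitrary learning rates

**Theorem 1 (General noise, all sequences)** *Let $p>0$. Assume either that $\log B_{\mathcal M}(L)=O(L^p)$, or that $\log T(L)=O(L^p)$ for some late family of averages. Then*
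$$\Gamma_\infty<\infty\quad\text{if }p<1,\qquad\qquad\Gamma_n=O(n^{1-1/p})\quad\text{if }p>1.$$
*This remains true if $\mathcal M(L)$ is restricted to the least-squares problems $f_n(\theta)=\frac12\langle x_n,\theta\rangle^2$ with i.i.d. inputs $x_n\in\mathbb R^2$ and $\|x_n\|^2\le L$.*

The proof uses two lemmas about the quantity
$$\Delta_n(L,\omega)=\prod_{k\le n}\big[1+\omega(\gamma_k^2L^2-2\gamma_kL)\big],\qquad\omega\in(0,1).$$
This is $\mathbb E\theta_n^2$ for one-dimensional least squares started at $1$, when $x_k^2$ equals $L$ with probability $\omega$ and $0$ otherwise. The first lemma shows that, for small $\omega$, short steps cannot compensate for long ones.

**Lemma 1** *Assume that $\log\Delta_n(L,\omega)\le AL^p+u_n$, with $u_n\ge0$, for all $n\ge1$, $L\ge1$ and $(\bar\gamma L)^{-2}\le\omega\le1/16$. Then $\Gamma_n\le K(1+u_n)$ if $p<1$, and $\Gamma_n\le K(n^{1-1/p}+u_n)$ if $p>1$.*

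**Proof.** Let $x\ge1/\bar\gamma$ and $R\ge\max\{4,\bar\gamma\}$. The values $L=Rx$ and $\omega=R^{-2}$ are admissible. Write $g=\gamma_kL$.

If $\gamma_k\ge1/x$, then $g\ge R\ge4$ and $\omega(g^2-2g)\ge1/2$. The logarithm of the $k$-th factor is then at least $1/3$. For every $k$, this logarithm is at least $-4\omega g$, because $\omega(2g-g^2)\le1/2$ and $\log(1-t)\ge-2t$ on $[0,1/2]$. Summing over $k$ gives
$$N_n(x)\le3A(Rx)^p+3u_n+\frac{12x}{R}\Gamma_n.\tag{4}$$
We insert (4) in (3), letting $R$ depend on $x$. For $\eta\in(0,1)$, set $R_0=\max\{24/\eta,\bar\gamma\}$.

*Case $p<1$.* Choose $\eta$ with $p(1+\eta)<1$, and $R(x)=R_0(\bar\gamma x)^\eta$. Then
$$\int_{1/\bar\gamma}^\infty\frac{12\,dx}{xR(x)}\le\frac12,\qquad\int_{1/\bar\gamma}^\infty\frac{(xR(x))^p}{x^2}dx<\infty.$$
Hence $\Gamma_n\le K(1+u_n)+\Gamma_n/2$.

*Case $p>1$.* Choose $\eta$ with $p(1-\eta)>1$. Set $X=n^{1/p}$ and $R(x)=R_0(X/x)^\eta$ for $x\le X$. Then
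$$\int_0^X\frac{12\,dx}{xR(x)}\le\frac12,\qquad\int_0^X\frac{(xR(x))^p}{x^2}dx\le KX^{p-1}.$$
For $x>X$ we use $N_n(x)\le n$. Hence $\Gamma_n\le K(X^{p-1}+u_n)+n/X+\Gamma_n/2$, and $X^{p-1}=n/X=n^{1-1/p}$. ∎

In dimension one, the explosion is quickly forgotten once the steps are small. In dimension two, the noise can carry it into a direction of low curvature, where it stays.

**Lemma 2** *Let $L\ge1$, $\omega\in(0,1)$ and $m\le n$. Let $\hat\theta_n$ be an average giving weight at least $1/2$ to the indices $j\ge m$. There is a least-squares problem as in Theorem 1, with $\|x_k\|^2\le2L$, such that*
$$\mathbb Ef(\hat\theta_n)-f(\theta^*)\ge\frac{\omega\,(\Delta_m(L,\omega)-1)}{128\,L\,(1+\Gamma_n)^2}.$$

**Proof.** Let $\tau^2=1/(2+2\Gamma_n)$ and $x_k=\xi_k(\sqrt L,s_k\tau)$. Here the $\xi_k$ are Bernoulli variables of mean $\omega$, the $s_k$ are uniform signs, and all are independent. Write $\theta_k=(a_k,b_k)$ and start from $(1,0)$. Then $\theta^*=0$, $f(a,b)=\frac\omega2(La^2+\tau^2b^2)$, and
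$$a_k=(1-\gamma_kL\xi_k)a_{k-1}-\gamma_k\xi_ks_k\tau\sqrt L\,b_{k-1},\qquad b_k=(1-\gamma_k\omega\tau^2)b_{k-1}+\zeta_k,$$
where
$$\zeta_k=-\gamma_k(\xi_k-\omega)\tau^2b_{k-1}-\gamma_k\xi_ks_k\tau\sqrt L\,a_{k-1}$$
is a martingale difference. The independent sign $s_k$ cancels the cross terms. Therefore $\mathbb Ea_k^2\ge\Delta_k$ and $\mathbb E\zeta_k^2\ge\omega L\tau^2\gamma_k^2\Delta_{k-1}$.

The second coordinate of $\hat\theta_n$ is $\hat b=\sum_kc_k\zeta_k$, with
$$c_k=\sum_{j\ge k}w_{n,j}\prod_{i=k+1}^j(1-\gamma_i\omega\tau^2).$$
Each product is at least $1-\omega\tau^2\Gamma_n\ge1/2$, so $c_k\ge1/4$ for $k\le m$. Moreover, $\Delta_k-\Delta_{k-1}\le\omega L^2\gamma_k^2\Delta_{k-1}$. By orthogonality of the $\zeta_k$,
$$\mathbb E\hat b^2\ge\frac{\omega L\tau^2}{16}\sum_{k\le m}\gamma_k^2\Delta_{k-1}\ge\frac{\tau^2}{16L}(\Delta_m-1).$$
We conclude with $f(\hat\theta_n)\ge\omega\tau^2\hat b^2/2$. ∎

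**Proof of Theorem 1.** Both $B_{\mathcal M}$ and $T$ are nondecreasing, so the assumed bound holds for all $L\ge1$ after changing the constant. Since $\Delta_n(L,\omega)\le B_{\mathcal M}(L)$, the first assumption allows us to apply Lemma 1 with $u_n=0$.

Under the second assumption, apply Lemma 2 with $n=4m+T(2L)$. The excess risk at time $n$ is at most one, and $\Gamma_n\le\Gamma_{4m}+\bar\gamma T(2L)$. For $\omega\ge(\bar\gamma L)^{-2}$, this gives
$$\Delta_m(L,\omega)\le1+128\,\bar\gamma^2L^3\,(1+\bar\gamma T(2L))^2\,(1+\Gamma_{4m})^2 .$$
Lemma 1 thus applies with $u_m=2\log(1+\Gamma_{4m})$.

If $p>1$, then $u_m=O(\log m)$ is negligible. If $p<1$, we get $\Gamma_m\le K(1+\log(1+\Gamma_{4m}))$. Were $\Gamma_m$ unbounded, this would imply $\Gamma_{4m}\ge5\Gamma_m$ for all large $m$, contradicting $\Gamma_m\le\bar\gamma m$. ∎

**Optimality of polynomial decays.** For $1<p<2$, the sequence $Cn^{-1/p}$ meets both assumptions by Proposition 2, and has $\Gamma_n\asymp n^{1-1/p}$. By Proposition 1, it has the best possible rate under either constraint.

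**Exponential complexity.** For every convergent sequence, every late family and every $p<1$, we have $T(L)\ge\exp(L^p)$ for arbitrarily large $L$. Proposition 2 reaches every exponent above $1$. The optimal exponent of the settling time is therefore $1$.

**Rare events.** The growth of $\Delta_n$ need not come from events of small probability. Suppose that $d=1/\omega$ is an integer. In $\mathbb R^d$, choose an orthonormal basis in which all coordinates of $\theta_{n-1}$ are equal, and draw $x_n/\sqrt L$ uniformly from that basis. Then (H1–H2) hold with $f=\omega L\|\theta\|^2/2$, and starting from a unit vector we have $\|\theta_n\|^2=\Delta_n$ almost surely.

## 4 Additive noise

On a quadratic objective with curvature $\lambda$, the initial error is multiplied by
$$P_n(\lambda)=\prod_{k\le n}(1-\gamma_k\lambda).$$
If $(\gamma_n)$ is positive and non-increasing, then $|P_n(3/\gamma_n)|\ge2^n$. The bound $\log B_{\mathcal Q}(L)=O(L^p)$ then forces $\gamma_n=O(n^{-1/p})$. Monotone sequences thus obey the trade-off of Theorem 1 even on $\mathcal Q$. Other sequences can use the zeros of $P_n$ to cancel the effect of long steps.

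### 4.1 Lower bounds

**Theorem 2 (Quadratic objectives, all sequences)**

*(a) If $\Gamma_\infty=\infty$, then $\int_1^\infty L^{-3/2}\log B_{\mathcal Q}(L)\,dL=\infty$. In particular, $\log B_{\mathcal Q}(L)=O(L^p)$ is impossible for $p<1/2$.*

*(b) If $\log B_{\mathcal Q}(L)=O(L^p)$ with $p>1/2$, then $\Gamma_n=O(n^{(2-1/p)/3})$.*

*(c) Under the assumption of (b), fix $\lambda>0$. Let $f(\theta)=\lambda\theta^2/2$ and $\theta_0=1$, with independent uniform signs as noise. Then every average satisfies $\mathbb E\hat\theta_n^2\ge c\,n^{-\min\{1,\,2-1/p\}}$, where $c>0$ may depend on $\lambda$.*

**Proof.** We use a Poisson integral, as in the classical theory of weighted polynomial approximation [7]. For $\gamma\ge0$ and $x>0$,
$$\log(1+\gamma x)=\frac{\sqrt x}{\pi}\int_0^\infty\frac{\log|1-\gamma\lambda|}{\sqrt\lambda\,(\lambda+x)}\,d\lambda .$$
After substituting $\lambda=t^2$, this is the Poisson formula for $\log|1-\gamma z^2|$ in the upper half-plane, at $z=i\sqrt x$. Summing over the steps, and using $\log(1+\gamma_kx)\ge\log2$ when $\gamma_k\ge1/x$, we obtain
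$$N_n(x)\le A_n\sqrt x,\qquad A_n=\frac1{\pi\log2}\int_0^\infty\frac{\log^+|P_n(\lambda)|}{\lambda^{3/2}}\,d\lambda.\tag{5}$$
Note that $P_n(\lambda)^2\le B_{\mathcal Q}(\lambda)$, and that $|P_n(\lambda)|\le1$ for $\lambda\le2/\bar\gamma$.

(a) If the integral is finite, then $A_n$ is bounded. By (3) and (5), so is $\Gamma_n$.

(b) We have $\log^+|P_n(\lambda)|\le K\lambda^p$ for all $\lambda>0$. Let $X=n^{1/p}$. By Chebyshev's inequality, a polynomial of degree at most $n$ that is bounded by $M$ on $[0,X]$ is bounded by $M(4\lambda/X)^n$ at any $\lambda\ge X$. Hence
$$A_n\le K\int_0^X\lambda^{p-3/2}d\lambda+Kn\int_X^\infty\frac{1+\log(4\lambda/X)}{\lambda^{3/2}}d\lambda\le Kn^{1-1/(2p)}=:A.$$
By (1), $S$ is finite. We split the steps at $1/x$, and use (3) for the short ones and the Cauchy-Schwarz inequality for the long ones:
$$\Gamma_n\le2Ax^{-1/2}+(SA)^{1/2}x^{1/4}.$$
Taking $x=A^{2/3}$ gives $\Gamma_n\le KA^{2/3}$, which is the claim.

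(c) We have $\hat\theta_n=W-\sum_kq_k\varepsilon_k$, where
$$W=\sum_jw_{n,j}P_j(\lambda),\qquad q_k=\gamma_k\sum_{j\ge k}w_{n,j}\prod_{i=k+1}^j(1-\gamma_i\lambda).$$
Thus $\mathbb E\hat\theta_n^2=W^2+\|q\|_2^2$, and telescoping gives $1-W=\lambda\sum_kq_k$.

We may assume $|W|\le1/2$, so that $\sum_k|q_k|\ge1/(2\lambda)$. This already gives $\|q\|_2^2\ge1/(4\lambda^2n)$. Since $\gamma_i\to0$, the constant $K_\lambda=\prod_i\max\{1,\gamma_i\lambda\}$ is finite, and $|q_k|\le K_\lambda\gamma_k$. Splitting as in (b),
$$\frac1{2\lambda}\le2K_\lambda Ax^{-1/2}+\|q\|_2\,A^{1/2}x^{1/4}.$$
With $x=(8\lambda K_\lambda A)^2$, the first term equals $1/(4\lambda)$. Therefore $\|q\|_2^2\ge cA^{-2}$, and $A^2$ is of order $n^{2-1/p}$. ∎

### 4.2 Cyclic learning rates

The bound (5) suggests using cycles in which a few long steps make the progress and many short steps keep the iterates stable. We use two known cycles $(h_1,\dots,h_d)$ of length $d=2^k-1$, $k\ge1$, each with an exponent $\rho$.

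- **Chebyshev cycles** [8], for the class $\mathcal Q$, with $\rho=2$. Here $h_i=\sin^{-2}\big(\frac{(2i-1)\pi}{4d}\big)$.
- **Silver cycles** [9], for the class $\mathcal A$, with $\rho=\rho_s=\log_2(1+\sqrt2)\approx1.272$. Here $h_i=1+(1+\sqrt2)^{\nu(i)-1}$, where $2^{\nu(i)}$ is the largest power of two dividing $i$.

Both have the following properties.

**(P1)** For an objective of the corresponding class with $\Lambda$-Lipschitz gradient, noiseless gradient descent with steps $h_1/\Lambda,\dots,h_d/\Lambda$ ends no farther from $\theta^*$ than it started.

**(P2)** We have $\sum_ih_i\ge d^\rho$, and the $i$-th largest step is at most $8(d/i)^\rho$.

For Chebyshev cycles, $\prod_i(1-h_i\lambda)=\cos(d\arccos(1-2\lambda))$ on $[0,1]$. This gives (P1) and $\sum_ih_i=2d^2$. The inequality $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives the rest of (P2).

For silver cycles, (P1) follows from the inequality that Grimmer, Shu and Wang [10] call $s$-composability. For a convex $f$ with $1$-Lipschitz gradient, and $H=(1+\sqrt2)^k$, it reads
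$$\|\theta_d-\theta^*\|^2+2(H-1)\big(f(\theta_d)-f(\theta^*)\big)+H(H-1)\|f'(\theta_d)\|^2\le\|\theta_0-\theta^*\|^2.$$
It extends to Hilbert spaces by restriction to the span of $\theta^*$, the iterates and their gradients. For (P2), we have $\sum_ih_i=H-1=(d+1)^\rho-1\ge d^\rho$. The $i$-th largest step has valuation $\nu$ with $2^\nu\le2d/i$, so it is at most $2(2d/i)^\rho$.

Now fix $\alpha\in(1/2,1)$ and $p\in(1/\rho,1/\alpha]$, and set
$$\beta=\frac{1-\alpha p}{\rho p-1}\ge0,\qquad\kappa=\frac1{1+\beta}=\frac{\rho-1/p}{\rho-\alpha},\qquad\text{so that}\quad p=\frac{1+\beta}{\alpha+\rho\beta}.$$
Let $d_m$ be the smallest admissible length with $d_m\ge m^\beta$, so that $d_m\le3m^\beta$. Let $\Lambda_m=m^\alpha d_m^\rho$. The *cyclic sequence* runs, for $m=1,2,\dots$, the cycle of length $d_m$ with steps $h_i/\Lambda_m$. It does not depend on $L$.

**Theorem 3 (Cyclic learning rates)** *Let $(\mathcal P,\rho)$ be $(\mathcal Q,2)$ or $(\mathcal A,\rho_s)$. The cyclic sequence satisfies $S<\infty$ and*
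$$\log B_{\mathcal P}(L)=O(L^p),\qquad\Gamma_n\asymp n^{(1-\alpha)\kappa}.$$
*Moreover, on every problem of $\mathcal M(L)$ with $f$ strongly convex, $\delta_n=O(n^{-\alpha\kappa})$, with a constant depending on the problem.*

**Proof.** By (P2), the $i$-th largest step of cycle $m$ is at most $8m^{-\alpha}i^{-\rho}$. The steps of this cycle therefore sum to a number in $[m^{-\alpha},Km^{-\alpha}]$, and their squares sum to at most $Km^{-2\alpha}$. Step $n$ lies in a cycle $m\asymp n^\kappa$. This proves the claims on $S$ and $\Gamma_n$.

*Growth within a cycle.* Let $L\ge1$. By co-coercivity of $f'$, the map $\theta\mapsto\theta-\gamma f'(\theta)$ is Lipschitz with constant $\max\{1,\gamma L\}$. Let $G_m$ be the product of these constants over cycle $m$. Then
$$\log G_m\le\sum_{i\le d_m}\log^+(8Lm^{-\alpha}i^{-\rho}).$$
Comparing this sum with an integral gives, for all $m$,
$$\log G_m\le\rho\,(8L)^{1/\rho}.\tag{6}$$
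If $\Lambda_m<L$, all its terms are positive, and $d!\ge(d/e)^d$ gives
$$\log G_m\le d_m\big(\rho+\log(8L/\Lambda_m)\big).$$
Set $m_0=L^{1/(\alpha+\rho\beta)}$. Since $\Lambda_m\ge m^{\alpha+\rho\beta}$, we obtain
$$\sum_{m:\ \Lambda_m<L}\log G_m\le K\sum_{m<m_0}m^\beta\big(1+\log(m_0/m)\big)\le Km_0^{1+\beta}=KL^p.\tag{7}$$

*Growth across cycles.* Let $D_m$ be the value of $\delta_n^{1/2}$ at the end of cycle $m$, with $D_0\le1$. Compare cycle $m$ with its noiseless version started from the same point. At any time in the cycle, the two differ by at most $G_m\sum_k\gamma_k\|\varepsilon_k\|$, where the sum is over the cycle. The root mean square of this difference is at most $KG_m$.

Hence $\delta_n^{1/2}\le G_m(D_{m-1}+K)$ throughout the cycle. By (P1), we also have
$$D_m\le D_{m-1}+KG_m\qquad\text{whenever }\Lambda_m\ge L.$$
Only the cycles counted in (7) can therefore compound. Up to cycle $m_1=\lceil(8L)^{1/\alpha}\rceil$, Eqs. (6) and (7) give
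$$\log\delta_n\le K(L^p+L^{1/\rho}+\log m_1)\le KL^p.$$
After cycle $m_1$, all steps are at most $1/L$. The noiseless update is then non-expansive, so $\delta_n\le\delta_{n-1}+\gamma_n^2$. Since $S<\infty$, the bound on $B_{\mathcal P}$ follows.

*Strong convexity.* If $f$ is $\mu$-strongly convex, then (2) gives $\delta_n\le(1-\mu\gamma_n)\delta_{n-1}+2\gamma_n^2$ for large $n$. Hence, for large $m$,
$$D_m^2\le e^{-\mu m^{-\alpha}}D_{m-1}^2+Km^{-2\alpha}.$$
Since $\alpha<1$, induction gives $D_m^2=O(m^{-\alpha})$. Within cycle $m$, $\delta_n$ exceeds $D_{m-1}^2$ by at most $Km^{-2\alpha}$. We conclude with $m\asymp n^\kappa$. ∎

**Without strong convexity.** By Proposition 1, the average $\tilde\theta_n$ converges at rate $n^{-(1-\alpha)\kappa}$. For $1/\rho<p<2$, letting $\alpha\downarrow1/2$ gives every exponent below $(\rho-1/p)/(2\rho-1)$. For $\rho=2$, this matches Theorem 2(b). For both values of $\rho$, it is strictly larger than $1-1/p$.

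**With strong convexity.** For $1/\rho<p\le1$, letting $\alpha\uparrow1$ gives every exponent below $(\rho-1/p)/(\rho-1)$. For $\rho=2$, this matches Theorem 2(c). When $p<1$, no monotone sequence within the same bound on the explosion converges at all.

**Related work.** Chebyshev and silver cycles are normally scaled with a known $L$ in order to accelerate gradient descent [8, 9, 11]. Chebyshev cycles are also used to lengthen stable time steps for parabolic equations [12]. Here their scale $\Lambda_m$ grows without reference to $L$, and their total length decreases to control the noise.

## 5 Conclusion

We have studied the smallest explosion that a fixed sequence of learning rates can have at a given convergence rate (see Table 1). With random Hessians, the catastrophic factor of [1] reflects a real obstruction: it can be made no smaller in exponent than for polynomial decays, and it turns into an exponential number of iterations. With additive noise, part of it is due to monotonicity. In all three classes, rate exponents approaching the minimax value $1/2$ require $p$ approaching $2$.

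| Class | No convergence | Range of $p$ | Convex | Strongly convex |
|---|---|---|---|---|
| $\mathcal M$: general noise | $p<1$ | $(1,2)$ | $1-1/p$ | $1$ |
| $\mathcal Q$: additive, quadratic | $p<1/2$ | $(1/2,2)$ | $(2-1/p)/3$ | $\min\{1,2-1/p\}$ |
| $\mathcal A$: additive, convex | $p<1/2$ | $(1/\rho_s,2)$ | at least $\frac{\rho_s-1/p}{2\rho_s-1}$ | at least $\min\{1,\frac{\rho_s-1/p}{\rho_s-1}\}$ |

Table 1: Supremum of the exponents $r$ for which an average can reach the rate $n^{-r}$, subject to $\log B(L)=O(L^p)$. The rate is for worst-case function values in the convex case, and for the mean square error on each problem in the strongly convex case. The entries for $\mathcal Q$ are upper bounds for $\mathcal A$.

Two questions remain open. The first is the gap for the class $\mathcal A$, where we do not know whether the silver exponent is optimal. The second concerns the lower bounds: they rule out estimates valid for all large $L$, and we have not determined how small the explosion can be along a sparse set of values of $L$.
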